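# The Price of Being Mostly Right in Sequential Prediction with Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequential prediction with abstention [GHMS24], an adversary injects points into an i.i.d. stream, and the learner pays for mistakes and for abstaining on i.i.d. points. When the distribution is unknown, existing guarantees compare the mistakes with the horizon $T$, which includes every round the learner skips. We ask whether the answers the learner actually gives can be mostly right, with at most $\varepsilon$ mistakes per correct prediction. For deterministic learners they cannot, even for half-spaces in $\mathbb R^2$. For randomized learners they can, and we determine the cost. For every class of VC dimension $d$, against oblivious adversaries, about $\ln T/\ln(1+\varepsilon)+\tilde O(d/\varepsilon)$ abstentions on i.i.d. points suffice. The second term depends only doubly logarithmically on the number of injections. The first term is optimal, including its constant, and we also attain it for half-spaces against adaptive adversaries.

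## 1 Introduction

In the model of [GHMS24], a learner receives i.i.d. ("clean") examples mixed with correctly labeled injections, and it may abstain on the injections for free. When the clean distribution is unknown, [Ano25] proved that total error $\Omega(\sqrt T)$ is unavoidable for paths in a tree, and gave an $\tilde O(T^{2/3})$ learner for half-spaces in $\mathbb R^2$ (see also [EG26, YB26]). The optimal rate against oblivious adversaries is now known to be $\sqrt{dT}$, with $O(T^\alpha)$ mistakes traded against $O(dT^{1-\alpha})$ clean abstentions [BEGNY26]. For half-spaces against adaptive adversaries, [Mon26] achieves $\tilde O(\sqrt{dT}+d^2)$.

Half-spaces cannot be learned under offline clean-label poisoning [BHQS21]. The explanation offered in [Ano25] is that the sequential model measures error against all samples, so that a mistake is acceptable if many correct predictions come with it.

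The model does not enforce this, because an injected round on which the learner abstains still counts toward $T$. Suppose $n$ clean rounds are hidden among $T=n^3$. The optimal tradeoff then allows a learner that answers half of the clean rounds to make order $n^2$ mistakes, so almost all of its answers could be wrong. This suggests two questions: (1) *Can a learner guarantee many correct predictions for each mistake?* (2) *How many clean rounds must it give up to do so?*

Call a learner *$\varepsilon$-precise* if its expected number of mistakes is at most one plus $\varepsilon$ times its expected number of correct predictions. Our results are as follows.

1. **Randomization is necessary.** On trees and on half-spaces in $\mathbb R^2$, every deterministic $\varepsilon$-precise learner has linear abstention error.
2. **Randomization is sufficient.** Every VC class has an $\varepsilon$-precise learner with polylogarithmic abstention error against oblivious adversaries. The same holds for half-spaces against adaptive adversaries. The costs of the dimension and of $\ln T$ add, whereas a direct aggregation of experts would multiply them.
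3. **The leading term is exactly $\ln T/\ln(1+\varepsilon)$.** The constant is the same for trees, for half-spaces in each fixed dimension at least two, and for every other VC class containing the tree.

### Other Related Work

**Adversarial Injections** Our experts adapt earlier constructions. Counting shattered subsets and applying exchangeability comes from [GHMS24, BEGNY26]. Experts that guess clean rounds appear in [YB26], and [BEGNY26] compress them to shattered tuples. For half-spaces we follow [Mon26] in building brackets [BKMS21] from the contaminated history. None of these works, to our knowledge, bounds mistakes by correct predictions.

**Error Among Selected Rounds** The fraction of wrong answers is the selective risk of [EW10]. It is controlled online in [HGHR25], without the requirement to answer a hidden clean subsequence. Precision has the same form as the marginal false discovery rate, and our bookkeeping combines $\alpha$-investing [FS08] with sleeping experts [FSSW97]. The need for randomization parallels the situation in calibration [Oak85].

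## 2 Preliminaries

**Notation.** Let $\mathcal F\subseteq\{-1,1\}^{\mathcal X}$. A class $V$ *shatters* an indexed family of points if it realizes every labeling of the indices. A family with a repeated point is therefore never shattered, and the empty family is shattered when $V\ne\emptyset$. The VC dimension $d\ge1$ of $\mathcal F$ is the largest size of a shattered family. We take $T\ge3$ and $0<\varepsilon\le1/2$, and assume the usual measurability conditions. Constants in $O(\cdot)$ are absolute.

**The Learning Model.** The adversary fixes a distribution $\mathcal D$ and a target $f^*\in\mathcal F$, both hidden. In each round $t\le T$:

1. The adversary secretly chooses between a fresh draw $x_t\sim\mathcal D$ and an injected point $x_t$.
2. The learner sees $x_t$ and outputs $\hat y_t\in\{-1,1,\perp\}$.
3. The label $y_t=f^*(x_t)$ is revealed.

An *oblivious* adversary fixes its schedule and injections in advance, possibly at random. An *adaptive* adversary may use the past. We write $n$ for an upper bound on the number of clean rounds. The learner does not know $n$.

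Let $Err_{mis}$ count the wrong predictions, $Cor$ the correct predictions, and $Err_{abs}$ the clean rounds with $\hat y_t=\perp$.

**Definition 1.** *A learner is $\varepsilon$-precise if, against every adversary,*
$$\mathbb E[Err_{mis}]\le\varepsilon\,\mathbb E[Cor]+1.$$

Our lower bounds use this inequality only for oblivious adversaries.

## 3 Lower Bounds

**Concept Class.** We use an infinite version of the tree of [Ano25]. Its nodes are the finite sequences of positive integers. The concept $f_v$ is positive exactly on the prefixes of $v$. Let $\mathcal T_d$ consist of the unions of between one and $d$ such paths. A shattered set contains no two comparable nodes, so $\mathcal T_d$ has VC dimension $d$.

Half-spaces in $\mathbb R^2$ contain a copy of $\mathcal T_1$. Give each node an open arc of the unit circle, shorter than a semicircle, so that its children receive disjoint subarcs that do not cover it. Represent an arc with midpoint $z$ and half-angle $\phi$ by the point $x=z/\cos\phi$. A unit vector $w$ satisfies $w^\top x>1$ exactly when $w$ lies in the arc. Thus any $w$ in the arc of $v$ and outside the arcs of its children realizes $f_v$.

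**Adversary.** The adversary shows new children of a current node, and descends when one is labeled positive. Against a deterministic learner it waits for a prediction and contradicts it. Against a randomized learner it labels each child positive with probability slightly above $\varepsilon/(1+\varepsilon)$.

**Theorem 1.** *Let $\mathcal F$ contain a copy of $\mathcal T_1$, and let $1\le n\le T$. For every deterministic learner there is an oblivious adversary with at most $n$ clean rounds such that either*
$$\mathbb E[Err_{abs}]\ge n-1,\qquad\text{or}\qquad Cor=0\ \text{ and }\ Err_{mis}\ge\lfloor T/n\rfloor .$$
*In particular, a deterministic $\varepsilon$-precise learner has worst-case abstention error at least $\lfloor T/2\rfloor-1$.*

**Theorem 2.** *Consider any $\varepsilon$-precise learner.*

*(i) If $\mathcal F$ contains a copy of $\mathcal T_1$, then for every $1\le n\le T$ some oblivious adversary with $n$ clean rounds forces*
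$$\mathbb E[Err_{abs}]\ge n-\frac{11n^2(1+\varepsilon)^n}{T}.$$
*As $\varepsilon T\to\infty$, a suitable $n\le\ln T/\ln(1+\varepsilon)$ makes this $(1-o(1))\ln(\varepsilon T)/\ln(1+\varepsilon)$.*

*(ii) If $\mathcal F=\mathcal T_d$ and $T\ge d/\varepsilon$, some oblivious adversary forces $\mathbb E[Err_{abs}]\ge(d/12-3)/\varepsilon$.*

*Proof Sketch.* The labels are slightly too noisy for a precise learner, so it can make few predictions in total. Some run of about $\ln T/\ln(1+\varepsilon)$ labels will nevertheless be all negative by chance. Such a run looks like a clean sample, and the learner must abstain on nearly all of it. Part (ii) is the counterpart of the dimension-dependent lower bound of [BEGNY26].

Appendices A and B contain the proofs.

## 4 Upper Bounds for VC Classes and Half-spaces

**Learner.** In each round an *expert* either predicts a label (it is *awake*) or *sleeps*. Every round $s$ has one *scout* and $N$ *specialists*, all asleep through round $s$. We define them here for a general class. Appendix C.4 gives the versions for half-spaces.

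Let $V(s,t)$ be the set of concepts consistent with the rounds strictly between $s$ and $t$.

- **Scout $s$.** In round $t>s$, consider the subfamilies of $x_1,\dots,x_s$ shattered by $V(s,t)$. The scout sleeps if more than half of them remain shattered when $x_t$ is added. Otherwise it predicts a label $y$ for which $\{f\in V(s,t):f(x_t)=y\}$ shatters the most of them. The *list of $s$* consists of the first $L$ rounds in which this scout is awake.
- **Specialists of $s$.** There is one for each $j\in[L]$ and each ordered tuple of at most $d$ distinct list positions in $[j]$. It sleeps through the $j$th listed round, say $s'$. In round $t>s'$, let $Z_t$ be the longest prefix of its tuple of points that $V(s',t)$ shatters. It sleeps if $Z_t$ together with $x_t$ is shattered. Otherwise it picks $y$ such that $\{f\in V(s',t):f(x_t)=y\}$ does not shatter $Z_t$, and predicts $-y$.

Each scout makes at most $K=O(d\ln(dT))$ mistakes. Given $\delta\in(0,1/2]$, set
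$$\eta=\frac{\delta}{10},\quad h=\lceil\log_2T\rceil,\quad \gamma=\frac{\eta\varepsilon}{2(h+1)},\quad \kappa=\ln\big(1+(1-\eta)^2\varepsilon\big),$$
$$Q=\left\lceil\frac{K+2}{\gamma}\right\rceil,\qquad L=Q+\left\lceil1+K+\frac{\ln(8T)+K\ln(1/\eta)}{\kappa}\right\rceil.$$
A *dyadic interval* is a set $(j2^k,(j+1)2^k]$ with $j\ge0$ and $1\le k\le h$. Its midpoint is $j2^k+2^{k-1}$.

**Algorithm 1: An $\varepsilon$-precise learner**

Give each scout a balance $W_e=1/(4T)$ and each specialist a balance $W_e=1/(4TN)$. For $t=1,\dots,T$:

1. Receive $x_t$ and let $S_t=(1-\eta)\sum_{e\text{ awake}}W_e$. Call the round *confident* if $S_t\ge1$ and *hesitant* otherwise.
2. Follow each awake expert $e$ with probability $p_e=(1-\eta)W_e/\max\{1,S_t\}$. Abstain with the remaining probability.
3. Receive $y_t$. Each awake expert gains $(1-\eta)\varepsilon p_e$ if it was right and loses $p_e$ if it was wrong.
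4. If the round was confident, deposit $\gamma/N$ with each specialist of $t$. Also deposit $\gamma$ with every scout $\sigma\le T$ that is the midpoint of a dyadic interval containing $t$.

**Theorem 3.** *Algorithm 1 is $\varepsilon$-precise. Let $\ell=\ln\frac{d\ln T}{\varepsilon\delta}$.*

*(i) For every class of VC dimension $d$ and every oblivious adversary,*
$$\mathbb E[Err_{abs}]\le(1+\delta)\frac{\ln T}{\ln(1+\varepsilon)}+O\!\left(\frac{d\ell^2}{\varepsilon}+\frac{d\ell}{\delta^2}+d\ln n\right).$$

*(ii) For biased half-spaces in $\mathbb R^{d-1}$, open or closed, and every adaptive adversary,*
$$\mathbb E[Err_{abs}]\le(1+\delta)\frac{\ln T}{\ln(1+\varepsilon)}+O\!\left(\frac{d\ell^2}{\varepsilon}+d^2\Big(\ell^2+\frac{\ell}{\delta^2}+\ln^2n\Big)\right).$$

*Moreover, if $\varepsilon\le1/4$, then with probability at least $1-\beta$ every prefix of the stream satisfies $Err_{mis}\le3\varepsilon\,Cor+2+\ln(1/\beta)$.*

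Since $Cor\le T$, taking $\varepsilon$ of order $\sqrt{d/T}$ recovers the rates of [BEGNY26] and [Mon26] quoted above, up to logarithmic factors. Taking $\delta=(\ln T)^{-1/3}$ and applying Theorem 2 gives the exact asymptotics.

**Corollary 4.** *Fix $\varepsilon$ and a VC class containing a copy of $\mathcal T_1$. Let $T\to\infty$ with $\ln T/\ln(1+\varepsilon)\le n\le T^{o(1)}$. The optimal worst-case abstention error of an $\varepsilon$-precise learner against oblivious adversaries is*
$$(1+o(1))\frac{\ln T}{\ln(1+\varepsilon)}.$$
*For half-spaces in a fixed dimension at least two, this also holds against adaptive adversaries when $\ln^2n=o(\ln T)$. If instead $\varepsilon=1/\ln^2T$, both statements hold with no upper restriction on $n$.*

*Proof Sketch of Theorem 3.* The total balance pays for mistakes and is replenished by predictions, which gives precision. An expert's balance grows geometrically while it is right in hesitant rounds. Starting near $1/T$, it needs about $\ln T/\ln(1+\varepsilon)$ such rounds before it can end the hesitation.

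A scout that starts after enough clean points is awake on most later ones. However, it may err $d\ln T$ times, so scouts alone would give a bound of order at least $d\ln T/\varepsilon$. We avoid this product by considering two cases. If the scout is awake often, there are many confident rounds, and their deposits cover all the mistakes of a dyadic scout. If it is awake rarely, most clean points lie on its short list, and one of only $(dL)^{O(d)}$ specialists can replace it while erring at most $d$ times. The deposits to specialists ensure that the $\ln T$ term is paid essentially once.

Appendix C contains the proof.

## 5 Conclusion

A randomized learner can offset every mistake with many correct predictions, while a deterministic learner cannot. Against the best such learner, the stream must be exponentially long in the number of clean abstentions it forces.

We do not know whether the $d\ln n$ term or the $\ell^2$ factor is necessary. Our adaptive bound covers only half-spaces, and the learner takes time exponential in the dimension. It would be interesting to know whether some class is learnable against adaptive adversaries in the original sense, but not by precise learners.

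## A Proof of Theorem 1

*Proof.* We simulate the learner and build an injected sequence in phases. We maintain a node $v$, initially the root, such that the history agrees with $f_v$ and contains no proper descendant of $v$. Let $B=n^3$.

Suppose at least $n$ rounds remain. Consider all continuations by $n$ distinct nodes among the first $B$ children of $v$, each labeled $-1$.

If the learner abstains throughout every such continuation, take $f^*=f_v$ and let $\mathcal D$ be uniform on these children. Play the history, then $n$ clean rounds, and then inject the root until the end. The clean points are distinct with probability at least $1-n^2/B$, so $\mathbb E[Err_{abs}]\ge n-1$.

Otherwise, follow some continuation up to the learner's first prediction. If it predicts $-1$, label that child $+1$ and move $v$ there. If it predicts $+1$, label the child $-1$ and move $v$ to child $B+1$. This preserves the invariant, takes at most $n$ rounds, and produces one mistake and no correct prediction.

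If the first case never arises, we complete at least $\lfloor T/n\rfloor$ phases. In each leftover round, show a new child of $v$. If the learner predicts $-1$, label it $+1$ and descend. Otherwise label it $-1$. The resulting fixed sequence agrees with the final $f_v$, and $Cor=0$.

For $n=\lfloor T/2\rfloor$, the second alternative gives at least two mistakes and no correct prediction, which contradicts precision. □

## B Proof of Theorem 2

*Proof.* For $0<\xi\le1/4$, let $p=(\varepsilon+\xi)/(1+\varepsilon)\le1/2$. Consider a realizable stream in which each label is positive with probability $p$, independently of the past and of the current point. Every prediction is wrong with probability at least $p$. If $P$ is the expected number of predictions, precision gives
$$1\ge\big(p-\varepsilon(1-p)\big)P=\xi P.\tag{1}$$

**Part (i).** Take $\xi=1/(4n)$ and $B=3nT$. Generate a fully injected stream in blocks, starting at the root. In each round, show a uniformly random unseen node among the first $B$ children of the current node, and label it positive with probability $p$. A positive label ends the block, and we descend to that child. After $n$ negative labels the block also ends, and we descend to child $B+1$. The target is the path to the final current node.

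By (1), $P\le4n$. Each of the first $\lfloor T/n\rfloor\ge T/(2n)$ blocks starts with at least $n$ rounds remaining. One of them, say block $r$, contains at most $8n^2/T$ predictions in expectation.

The event that block $r$ has $n$ negative labels is independent of the earlier history. Its probability is
$$(1-p)^n=(1-\xi)^n(1+\varepsilon)^{-n}\ge\tfrac34(1+\varepsilon)^{-n}.$$
Conditioned on this event, the block is a uniformly random sequence of distinct negative children. The conditional expected number of predictions in it is at most $\frac{32}{3}n^2(1+\varepsilon)^n/T$.

A second adversary generates the first $r-1$ blocks in the same way, reaching a node $v$. It takes $f^*=f_v$ and $\mathcal D$ uniform on the first $B$ children of $v$. It plays those blocks, then $n$ clean rounds, and then injects the root. Through the clean rounds, this stream is within total variation distance $n^2/B$ of the conditioned stream. The expected number of predictions on clean rounds is therefore at most
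$$\frac{32n^2(1+\varepsilon)^n}{3T}+\frac{n^3}{B}\le\frac{11n^2(1+\varepsilon)^n}{T}.$$

For the asymptotic statement, take $n=\lfloor(\ln(\varepsilon T)-2\ln\ln(\varepsilon T))/\ln(1+\varepsilon)\rfloor$. Then $n(1+\varepsilon)^n/T=O(1/\ln(\varepsilon T))$.

**Part (ii).** Take $\xi=\varepsilon/2$, so that $p\le3\varepsilon/2$, and let $B$ be large. In a first stage, inject random distinct nodes among the first $B$ children of the root, each positive with probability $p$, until $d$ are positive. Then run the block process above, with this $p$, below the last positive node. The stream is realizable in $\mathcal T_d$, and (1) gives $P\le2/\varepsilon$.

Let $n=\lfloor d/(3\varepsilon)\rfloor$. By Markov's inequality, each round $t\le n$ belongs to the first stage with probability at least $1/2$. So, in expectation, at least $n/4$ of these rounds are negative rounds of the first stage.

Replace those rounds by clean draws, uniform on the $B$ children. The schedule is still fixed in advance, and the change in the law of the stream tends to zero as $B\to\infty$. For large $B$,
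$$\mathbb E[Err_{abs}]\ge n/4-2/\varepsilon-1\ge(d/12-3)/\varepsilon.\qquad\square$$

## C Proof of Theorem 3

### C.1 Misclassification Error

Let $\mu_t$ and $\nu_t$ be the probabilities of a wrong and a correct prediction in round $t$, given the past, $x_t$ and $y_t$. Step 3 changes the total balance by $(1-\eta)\varepsilon\nu_t-\mu_t$. Step 4 adds at most $\gamma(h+1)=\eta\varepsilon/2$, and only when $\mu_t+\nu_t=1$.

The total balance starts at $1/2$, and no balance becomes negative. Hence, on every prefix,
$$(1-\eta\varepsilon/2)\sum\mu_t\le\varepsilon(1-\eta/2)\sum\nu_t+\tfrac12.$$
It follows that
$$\sum\mu_t\le\varepsilon\sum\nu_t+1.\tag{2}$$
Taking expectations proves precision.

For $\varepsilon\le1/4$ we have $1-e^{-3\varepsilon}\ge(e-1)\varepsilon$. Therefore
$$\exp\Big(Err_{mis}-3\varepsilon\,Cor-(e-1)\sum(\mu_t-\varepsilon\nu_t)\Big),$$
evaluated on successive prefixes, is a nonnegative supermartingale starting at one. Ville's maximal inequality and (2) give the high-probability statement.

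### C.2 Abstention Error

The learner abstains only in hesitant rounds, so it suffices to count the hesitant clean rounds.

**Lemma 5.** *Suppose an expert makes at most $k$ mistakes.*

*(a) If at some time its balance is at least $W\in(0,1]$, then the number of later hesitant rounds in which it is awake is at most*
$$1+k+\frac{\ln(2/W)+k\ln(1/\eta)}{\kappa}.$$

*(b) Once it has received deposits totaling $k+2$, it is never again awake in a hesitant round.*

*Proof.* An expert that is awake in a hesitant round has balance below $1/(1-\eta)<2$. Being right in such a round multiplies its balance by $e^\kappa$. A mistake multiplies the balance by at least $\eta$, and nothing else decreases it. If the expert is right in $j\ge1$ later hesitant rounds, then $We^{\kappa(j-1)}\eta^k<2$. This proves (a).

For (b), each mistake costs $p_e\le1$, so the balance stays at least $2$. □

Let $X_1,X_2,\dots$ be i.i.d. from $\mathcal D$, with $X_i$ used in the $i$th clean round $t_i$. An event about $t_i$ is false if that round does not occur. For $s<t$, let $\sigma(s,t)$ be the midpoint of the smallest dyadic interval containing both. Then $s\le\sigma(s,t)<t$.

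We need three properties of the experts, stated in terms of a nondecreasing function $g$.

- **(P1)** Each scout makes at most $K=O(d\ln(dT))$ mistakes, and $N=(dL)^{O(d)}$.
- **(P2)** Let $m<i$, and let $\sigma$ be either $t_m$ or $\sigma(t_m,t_i)$. Scout $\sigma$ sleeps in round $t_i$ with probability at most $g(m)/m$.
- **(P3)** For integers $a\ge1$ and $b\ge2a$, there is a random variable $U\ge0$ with $\mathbb E[U]=O\big(\frac ba(g(a)+d\ln 2a)\big)$ for which the following holds. If $t_{2a}$ occurs and scout $t_a$ is awake in at most $L$ rounds of $(t_a,t_{2a}]$, then some specialist of $t_a$ makes at most $d$ mistakes and sleeps in at most $U$ of the rounds $t_i$ with $2a<i\le b$.

We verify these with $g(m)=3d$ in C.3, and with $g(m)=O(d^2\ln2m)$ in C.4.

By concavity, $\kappa\ge(1-\eta)^2\ln(1+\varepsilon)=\Omega(\varepsilon)$. Both $\ln L$ and $\ln(1/\gamma)$ are $O(\ell)$, and $\ln N=O(d\ell)$. Put $\Lambda=(\ln T)/\kappa\ge1$. Let $\pi_i$ be the probability that $t_i$ is hesitant, and write $H(a,b]=\sum_{a<i\le b}\pi_i$.

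**Many confident rounds.** If $[t_m,t_i)$ contains at least $Q$ confident rounds, then scout $\sigma(t_m,t_i)$ has received at least $K+2$ in deposits before round $t_i$. By Lemma 5(b) and (P2),
$$\Pr\big[t_i\text{ is hesitant and }[t_m,t_i)\text{ has at least }Q\text{ confident rounds}\big]\le g(m)/m.\tag{3}$$

**Few confident rounds.** By Lemma 5(a), a scout is awake in at most $L-Q$ hesitant rounds. Therefore:
$$\text{in an interval with fewer than }Q\text{ confident rounds, each scout is awake at most }L\text{ times.}\tag{4}$$

**Lemma 6.** *For $a\ge1$ and $b\ge2a$,*
$$H(2a,b]\le\pi_a\Lambda+O\Big(\frac{d\ell}{\varepsilon}+\frac ba\big(g(a)+d\ln2a\big)\Big).$$

*Proof.* Outcomes in which $t_{2a}$ does not occur contribute nothing. By (3), outcomes with at least $Q$ confident rounds in $[t_a,t_{2a}]$ contribute at most $b\,g(a)/a$.

On the remaining outcomes, (4) lets us take the specialist from (P3). After round $t_a$ its balance is at least $1/(4TN)$, and it is at least $\gamma/N$ if $t_a$ was confident. By Lemma 5(a), it is awake in at most
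$$\Lambda\,\mathbf 1[t_a\text{ is hesitant}]+O(d\ell/\varepsilon)$$
hesitant rounds. It sleeps in at most $U$ of the clean rounds being counted. Taking expectations proves the lemma. □

**Early clean rounds.** Let $m_k=2^k\lceil\Lambda/\eta\rceil$, and let $J\ge0$ be least with $m_J\ge L$. Both $J$ and $\ln m_J$ are $O(\ell)$. Put $\bar g=g(2m_J)+d\ell$.

Apply Lemma 6 with $a=\lceil\eta\Lambda\rceil$ and $b=4m_0$, and count the first $2a$ clean rounds in full. This gives
$$H(0,4m_0]\le(1+2\eta)\Lambda+O(d\ell/\varepsilon+\bar g/\eta^2).$$
For $0\le k\le J$, apply Lemma 6 with $b=8m_k$ and average over $a\in(m_k,2m_k]$. Since $\Lambda/m_k\le\eta$,
$$H(4m_k,8m_k]\le\eta\,H(m_k,2m_k]+O(d\ell/\varepsilon+\bar g).$$
The intervals $(m_k,2m_k]$ are disjoint and lie in $(0,8m_J]$. Summing and rearranging,
$$(1-\eta)H(0,8m_J]\le(1+2\eta)\Lambda+O\big(d\ell^2/\varepsilon+\bar g(\ell+\eta^{-2})\big).\tag{5}$$

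**Late clean rounds.** Let $i>8m_J\ge8L$ and $m=\lfloor i/2\rfloor$. Suppose $t_i$ occurs and $[t_m,t_i)$ has fewer than $Q$ confident rounds. By (4), scout $t_m$ sleeps in at least $i-m-1-L\ge i/4$ of the clean rounds strictly between $t_m$ and $t_i$.

By (P2), the expected number of these rounds in which it sleeps is at most $g(m)$. The event therefore has probability at most $4g(m)/i$. Adding (3) gives $\pi_i\le7g(i)/i$. The late rounds thus contribute at most $7g(n)\ln n$.

Since $(1+2\eta)/(1-\eta)^3\le1+\delta$, combining this with (5) yields
$$\mathbb E[Err_{abs}]\le(1+\delta)\frac{\ln T}{\ln(1+\varepsilon)}+O\Big(\frac{d\ell^2}{\varepsilon}+\bar g(\ell+\delta^{-2})+g(n)\ln n\Big).$$
The two choices of $g$ give parts (i) and (ii). It remains to verify (P1)–(P3).

### C.3 Experts for VC Classes

Condition on the oblivious adversary's randomness, so that the clean times and the injections are fixed.

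**(P1).** In round $t$, let $\Phi$ count the subfamilies of $x_1,\dots,x_s$ shattered by $V(s,t)$. Let $\Psi$ count those that remain shattered with $x_t$ added. Let $\Phi^y$ count those that are still shattered after requiring the label $y$ at $x_t$.

A family is counted by both $\Phi^+$ and $\Phi^-$ exactly when it is counted by $\Psi$. Thus $\Phi^++\Phi^-\le\Phi+\Psi$. An awake scout has $\Psi\le\Phi/2$, so a mistake leaves at most $3\Phi/4$ families. The count never increases and lies in $[1,(T+1)^d]$. We may therefore take $K=\lceil d\log_{4/3}(T+1)\rceil$. Also, $N\le L(L+1)^d$.

**(P2).** Here $\sigma$ is fixed and satisfies $t_m\le\sigma<t_i$. Consider the subsets of the rounds $[\sigma]\cup\{t_i\}$ whose points are shattered by $V(\sigma,t_i)$. The scout sleeps exactly when $t_i$ belongs to more than a third of these subsets. Each subset has size at most $d$, so at most $3d$ rounds have this property.

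The class $V(\sigma,t_i)$ does not depend on the points in these rounds. At least $m+1$ of the points are clean, and the clean ones are exchangeable. The probability of sleeping is therefore at most $3d/(m+1)$.

**(P3).** A specialist's prefix $Z_t$ never grows, and each mistake shortens it. The empty prefix is always shattered, because $f^*$ is consistent. Hence every specialist makes at most $d$ mistakes.

Assume $t_{2a}$ occurs, since otherwise we can take $U=0$. Fix $j\in(a,2a]$ and an ordered tuple $\tau$ of at most $d$ distinct indices in $(a,j]$. Run the specialist rule with start $s'=t_j$ and points $X_\tau$, whether or not these rounds are listed. Let $R_t\subseteq\mathcal X$ be the set of points on which it would sleep in round $t$, and let $R=\bigcup_{t_j<t\le T}R_t$. Define
$$u=\#\{i\in(2a,b]:X_i\in R_{t_i}\},\qquad z=\#\{i\in(a,2a]:i>j,\ i\in\tau,\text{ or }X_i\in R\}.$$

The set $R$ depends only on $X_\tau$ and $X_{>j}$. The other $r=j-a-|\tau|$ points with indices in $(a,j]$ are independent of these. Therefore
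$$\mathbb E[e^{-z}\mid X_\tau,X_{>j}]=e^{-(a-r)}\big(1-(1-e^{-1})\mathcal D(R)\big)^r\le e^{-a\mathcal D(R)/2}.$$
Put $\lambda=a/(4b)$, so that $e^\lambda-1\le a/(2b)$. The count $u$ is also determined by $X_\tau$ and $X_{>j}$. With the sum ranging over the clean rounds $2a<i\le b$ that occur,
$$\mathbb E[e^{\lambda u-z}]\le\mathbb E\Big[\exp\Big(\lambda u-(e^\lambda-1)\sum_i\mathcal D(R_{t_i})\Big)\Big]\le1.$$
The last inequality follows by successive conditioning, because $R_{t_i}$ is determined before $X_i$ is drawn.

There are fewer than $(a+1)^{d+1}$ pairs $(j,\tau)$. By Jensen's inequality, $Y=\max_{j,\tau}(\lambda u-z)_+$ satisfies $\mathbb E[Y]\le(d+1)\ln(a+1)$.

Let $G$ be the set of indices $i\in(a,2a]$ for which scout $t_a$ is awake in round $t_i$. Set
$$U=(Y+a-|G|+d)/\lambda.$$
By (P2), $\mathbb E[a-|G|]\le3d$, so $U$ has the required expectation. If $G$ is empty then $U\ge b$, and any specialist works.

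Otherwise take $j=\max G$ and choose $\tau$ backward in time. Let $A_T$ be a maximal subset of $G$ whose points are shattered by $V(t_j,T)$. For $t=T-1,\dots,t_j+1$, extend $A_{t+1}$ to a maximal subset $A_t\subseteq G$ shattered by the larger class $V(t_j,t)$. Order $A_{t_j+1}$ so that every $A_t$ is a prefix, and call the result $\tau$. (If $t_j=T$, take $\tau$ empty.)

By maximality, the longest shattered prefix in round $t$ is $A_t$. Also by maximality, no $X_i$ with $i\in G\setminus\tau$ belongs to any $R_t$. Thus $z\le a-|G|+d$, and so $u\le U$. Under the hypothesis of (P3), every round $t_i$ with $i\in G$ is on the list of $t_a$. This rule is then one of its specialists.

### C.4 Experts for Half-spaces

Write $\bar x=(x,1)\in\mathbb R^d$. A half-space is given by the sign of $w^\top\bar x$, together with a tie label for $w^\top\bar x=0$.

A *cell* is a partial classifier given by $k\le d$ vectors $v_1,\dots,v_k$ and a tie label. It is undefined at $x$ if the numbers $v_i^\top\bar x$ include both a positive and a negative one. Otherwise it outputs their common nonzero sign, or the tie label if all of them vanish. If $w$ is a strictly positive combination of the $v_i$ and the tie labels match, then the cell agrees with the half-space wherever it is defined.

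The next lemma is a form of the bracketing construction of [BKMS21, Mon26]. We include a proof that handles ties.

**Lemma 7.** *For every list $A$ of $m\ge0$ points there is a family $\mathcal C(A)$ of at most $(m+d)^{O(d)}$ cells, all defined on $A$, such that every half-space agrees with some member wherever that member is defined.*

*Proof.* Consider the $m$ linear forms $w\mapsto w^\top\bar x$ for $x\in A$, together with the $d$ coordinate forms. They have $(m+d)^{O(d)}$ sign patterns. Choose a representative vector for each pattern.

Given $w\ne0$, let $v_1$ represent its pattern. Subtract the largest multiple of $v_1$ that reverses no sign. This multiple is positive, and the new pattern is the old one with at least one more zero. Repeat until the vector is zero. Each step raises the rank of the vanishing forms, so $w$ is a strictly positive combination of at most $d$ representatives. No form takes opposite signs on these representatives, so their cell is defined on $A$. For $w=0$, use $k=0$.

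The sequence of patterns is determined by the first pattern and the nested sets of vanishing forms. Each such set consists of all the forms in its own span. The sets are therefore determined by one ordered list of at most $d$ forms and a choice of its prefixes. Including both tie labels gives $(m+d)^{O(d)}$ cells. □

Scout $s$ starts with $\mathcal C(x_1,\dots,x_s)$ and discards each cell that errs after round $s$. It is awake when at least half of its remaining cells are defined at $x_t$, and it then follows the majority of those cells. Its list again consists of its first $L$ awake rounds.

A specialist of $s$ is indexed by $j\in\{0,\dots,L\}$ and a cell number. Once $j$ rounds are listed, it follows that cell of $\mathcal C(A)$, where $A$ consists of the first $j$ listed points. It sleeps before then, wherever the cell is undefined, and if there is no cell with that number.

**(P1).** Each mistake of a scout discards at least a quarter of its remaining cells. A cell agreeing with $f^*$ is never discarded. Lemma 7 gives the bounds on $K$ and $N$.

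For the other two properties we use the relative deviation inequality [BBL05, Theorem 5.1]. Let a family of sets have growth function $\Pi$, and let $\hat{\mathcal D}$ be the empirical measure of $m$ i.i.d. points. With probability at least $1-\beta$, every set $R$ in the family satisfies
$$\mathcal D(R)-\hat{\mathcal D}(R)\le2\sqrt{\mathcal D(R)\,\frac{\ln\Pi(2m)+\ln(4/\beta)}{m}}.$$
This implies $\mathcal D(R)\le2\hat{\mathcal D}(R)+4(\ln\Pi(2m)+\ln(4/\beta))/m$.

The region where a cell is undefined is determined by the signs of at most $d$ affine functions. These regions therefore have $\Pi(2m)\le(2m)^{O(d^2)}$. Integrating the tail bound gives
$$\mathbb E[\Delta]=O\Big(\frac{d^2\ln2m}{m}\Big),\qquad\text{where }\Delta=\sup_R\big(\mathcal D(R)-2\hat{\mathcal D}(R)\big)_+.\tag{6}$$

**(P2).** The index $\sigma$ and the remaining cells of scout $\sigma$ are determined before $X_i$ is drawn. All these cells are defined on $X_1,\dots,X_m$. Each is therefore undefined with probability at most $\Delta(X_1,\dots,X_m)$. By Markov's inequality, the scout sleeps with conditional probability at most $2\Delta$. Equation (6) gives (P2) with $g(m)=O(d^2\ln2m)$.

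**(P3).** Under the hypothesis of (P3), let $A$ consist of the points listed by scout $t_a$ through round $t_{2a}$. Take the specialist following the first cell of $\mathcal C(A)$ that agrees with $f^*$. It makes no mistakes.

Define $G$ as in C.3. The cell is defined on $X_i$ for all $i\in G$, so its undefined region $R$ satisfies
$$\mathcal D(R)\le2(a-|G|)/a+\Delta(X_{a+1},\dots,X_{2a}).$$
Let $U$ count the indices $i\in(2a,b]$ with $X_i\in R$, and set $U=0$ when the hypothesis fails. Both $R$ and the hypothesis are determined by the end of round $t_{2a}$, so they are independent of these later draws. By (P2) and (6), $\mathbb E[U]=O(b\,g(a)/a)$.

This completes the proof of Theorem 3. □
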